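# A Short Convergence Proof for Kernel Identification of Continuous-time Hammerstein Systems From Sampled Data

Claude

*Autonomous unpublished manuscript*

*Abstract—* **Greblicki showed that three kernel algorithms recover the nonlinearity of a stable continuous-time Hammerstein system, up to a constant factor, from samples whose spacing does not shrink too quickly. We give a short proof of his three theorems under the same conditions on the kernel, bandwidths and sampling. Convergence is in probability, at points where the nonlinearity and the input density are continuous and the density is positive. The input is white, which is expressed here by three explicit properties. The inner signal has zero mean and finite variance, and the covariance of the output noise vanishes at infinity. The noise produced by the dynamics is replaced by a bounded one with finite memory, after which it is enough to count pairs of close sampling instants. Convergence rates are not treated.**

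*Keywords—* **Hammerstein system, nonparametric identification, kernel regression, nonuniform sampling, truncation.**

## I. Introduction

The nonlinearity of a Hammerstein system with white input is, up to a factor, a regression function. It has been estimated with kernel methods in discrete time, [2]–[4], and in continuous time, [5], [6]. Greblicki [1] treated a continuous-time system observed only at sampling instants. He proved convergence of an off-line algorithm (his Theorem 1) and of two semirecursive ones (his Theorems 2 and 3). We know of no other proof of these theorems.

The difficulty is that the input value which determines the weight of one observation also disturbs the following ones. In [1] this interaction is calculated. A covariance formula for pairs of weighted outputs is expanded for small bandwidths and summed over all pairs, and a variance expansion follows for each algorithm.

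We avoid the calculation. If the disturbance is bounded, the interaction of two observations is bounded by the product of their mean absolute weights. If it also has finite memory, distant observations do not interact at all. The true disturbance can be replaced by one with both properties at a small cost in the *first* moment, and this cost does not grow as the bandwidth shrinks. One lemma then serves all three algorithms.

The devices are classical. Approximation by variables with finite memory appears in Billingsley [7], and in kernel regression in, e.g., Lu and Linton [8]. The closest in spirit is Andrews' proof of an $L^1$ law of large numbers by truncation [9]. Stating consistency conditions in terms of weights goes back to Stone [10]. Our contribution is to apply these ideas to the problem of [1]. No result of these works is assumed.

## II. Statement of the problem

The input $U(t)$ is stationary and white, with marginal density $f$. The inner signal is $V(t)=m(U(t))$, where $m$ is Borel, $EV^2(t)<\infty$ and $EV(t)=0$. In [1] the last equality is secured by taking $f$ even and $m$ odd. The autocovariance of $V$ is $\sigma_V^2\delta(t)$. The output is $Y(t)=W(t)+Z(t)$, where

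$$W(t)=\int_0^\infty k(\tau)V(t-\tau)\,d\tau,\qquad |k(t)|\le\alpha e^{-\beta t},\quad \alpha,\beta>0. \tag{1}$$

The noise $Z$ is stationary and independent of the input, with zero mean and finite variance. Its covariance $r$ satisfies

$$r(\tau)\to0\quad\text{as }|\tau|\to\infty. \tag{2}$$

The proofs in [1] tacitly use the stronger condition $r(\tau)=0$ for $\tau\ne0$. Some such condition is needed, since a noise constant in time shifts every estimate by that constant.

Fix $\lambda\ge0$ and instants $0\le t_1<t_2<\cdots$, and let $\Delta_n=\min_{i<n}(t_{i+1}-t_i)$. We observe $U_i=U(t_i)$ and $Y_i=Y(t_i+\lambda)$, and estimate $\mu(u)=k(\lambda)m(u)$. With $Z_i=Z(t_i+\lambda)$ and $\xi_i=W(t_i+\lambda)-\mu(U_i)$,

$$Y_i=\mu(U_i)+\xi_i+Z_i. \tag{3}$$

For $L>\lambda$, split the system noise into a recent and a remote part, $\xi_i=\xi_i'+\xi_i''$:

$$\xi_i'=\int_0^L k(\tau)V(t_i+\lambda-\tau)\,d\tau-\mu(U_i),\qquad \xi_i''=\int_L^\infty k(\tau)V(t_i+\lambda-\tau)\,d\tau .$$

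Whiteness of the input is used only through the following properties, which hold for every $L>\lambda$.

- **(W1)** $U_1,U_2,\ldots$ are independent. The pairs $(U_i,\xi_i')$ and $(U_j,\xi_j')$ are independent if $|t_i-t_j|>L$.
- **(W2)** $E\{\xi_i'\mid U_i\}=0$ and $E\{(\xi_i')^2\mid U_i\}\le c$, with $c$ not depending on $i$ or $L$.
- **(W3)** $E\{|\xi_i''|\mid U_i\}\le\varepsilon_L$ for all $i$, where $\varepsilon_L\to0$ as $L\to\infty$.

These are instances of the white-noise rules on which [1] rests. First, quantities generated by the input on disjoint sets of instants are independent. Second, an integral $\int g(s)V(s)ds$ has mean zero and variance $\sigma_V^2\int g^2$, and consists of $g(t)V(t)$ and a part generated by instants other than $t$. This is the source of the basic identity $E\{Y_i\mid U_i\}=\mu(U_i)$, see [1, (2)].

Indeed, $(U_i,\xi_i')$ is generated on $[t_i+\lambda-L,\,t_i+\lambda]$, which gives (W1). Neither $\xi_i'$ nor $\xi_i''$ involves the instant $t_i$, which gives (W2) and (W3) with

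$$c=\sigma_V^2\int_0^\infty k^2(\tau)d\tau,\qquad \varepsilon_L^2=\sigma_V^2\int_L^\infty k^2(\tau)d\tau .$$

The variance bound in (W2) asks no more than [1] does: the case $t=\tau$ of [1, Lemma 7] amounts to this bound with $c=0$.

*Remark:* The white-noise rules are formal, since an ordinary process with independent values cannot be integrated in this way. We therefore take (3) and (W1)–(W3) as the precise meaning of the model, and everything below is deduced rigorously from them. They can be realized for every sampling sequence. For example, take i.i.d. $U_i$ and an independent Brownian motion $B$, and let $\xi_i'$ and $\xi_i''$ be the integrals of $\sigma_Vk(t_i+\lambda-s)\,dB(s)$ over the recent and the remote past. They also hold for a stable discrete-time system with i.i.d. input. Nothing is assumed about how $\xi_i$ depends on $U_j$ at nearby instants $t_j\ne t_i$.

## III. Algorithms

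Let $K$ be a Lebesgue integrable Borel kernel with

$$\int K(v)dv=1,\qquad \kappa=\sup_v|K(v)|<\infty,\qquad \lim_{|v|\to\infty}vK(v)=0, \tag{4}$$

and let $h_1,h_2,\ldots$ be positive numbers. The kernel may change sign. Fix a point $u$ and write $K_h(v)=h^{-1}K((u-v)/h)$. Summation indices run from $1$ to $n$. The three algorithms of [1] have the form

$$\frac{\sum_i w_iY_i}{\sum_i w_i},$$

with any value assigned when the denominator vanishes. The off-line estimate $\hat\mu_n(u)$ uses

$$w_i=\frac1nK_{h_n}(U_i). \tag{5}$$

The semirecursive estimates $\tilde\mu_n(u)$ and $\bar\mu_n(u)$ use

$$w_i=p_iK_{h_i}(U_i),\qquad\text{with } p_i=\frac1n\ \text{ and }\ p_i=\frac{h_i}{\sum_jh_j},\ \text{ respectively}. \tag{6}$$

In each case $w_i$ is a bounded function of $U_i$ alone. Its dependence on $n$ is left out of the notation.

## IV. Convergence of the off-line algorithm

We need two facts about the weights. The first is that they concentrate at $u$ and have bounded mass:

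$$\sum_iEw_i\to f(u),\qquad \sum_iE\big|w_i\,(\mu(U_i)-\mu(u))\big|\to0,\qquad \sum_iE|w_i|\le C, \tag{7}$$

for some constant $C$. The second is that close pairs of observations, including those with $i=j$, carry little mass:

$$D_n(L)=\sum_{i,j:\ |t_i-t_j|\le L}E|w_iw_j|\to0\quad\text{as } n\to\infty,\ \text{ for every }L>0. \tag{8}$$

*Lemma 1:* Let $K$ satisfy (4), and let $m$ and $f$ be continuous at $u$. If

$$h_n\to0,\qquad nh_n\to\infty,\qquad n\Delta_n\to\infty, \tag{9}$$

then the weights (5) satisfy (7) and (8).

*Proof:* Apply Lemma 4 in the Appendix to the pairs $(K,f)$, $(|K|,|\mu-\mu(u)|f)$ and $(|K|,f)$. As $h\to0$,

$$EK_h(U_1)\to f(u),\quad E\big|K_h(U_1)(\mu(U_1)-\mu(u))\big|\to0,\quad E|K_h(U_1)|\to f(u)\int|K|. \tag{10}$$

This gives (7) with $C=\sup_nE|K_{h_n}(U_1)|<\infty$.

Next, $Ew_i^2\le\kappa C/(n^2h_n)$, and $E|w_iw_j|\le C^2/n^2$ for $i\ne j$ by independence. At most $2L/\Delta_n$ of the other instants lie within distance $L$ of $t_i$. Hence

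$$D_n(L)\le\frac{\kappa C}{nh_n}+\frac{2LC^2}{n\Delta_n}\to0.\qquad\blacksquare$$

The next lemma is the only place where the dynamics enter.

*Lemma 2:* Let each $w_i$ be a bounded Borel function of $U_i$. If $\sum_iE|w_i|\le C$ and (8) holds, then

$$E\Big|\sum_iw_i(\xi_i+Z_i)\Big|\to0\quad\text{as }n\to\infty.$$

*Proof:* Fix $L>\lambda$. Cut $\xi_i'$ off at level $L$ and center it:

$$\theta_i=\xi_i'\,I_{\{|\xi_i'|\le L\}},\qquad \zeta_i=\theta_i-E\{\theta_i\mid U_i\}.$$

We have $|\xi_i'-\theta_i|\le(\xi_i')^2/L$. Since $E\{\xi_i'\mid U_i\}=0$, we also have $\xi_i'-\zeta_i=(\xi_i'-\theta_i)-E\{\xi_i'-\theta_i\mid U_i\}$. Thus (W2) and (W3) give $E\{|\xi_i-\zeta_i|\mid U_i\}\le 2c/L+\varepsilon_L$, and so

$$E\Big|\sum_iw_i(\xi_i-\zeta_i)\Big|\le C\,(2c/L+\varepsilon_L). \tag{11}$$

The product $w_i\zeta_i$ is a function of $(U_i,\xi_i')$ with zero mean. By (W1), two such products are independent if $|t_i-t_j|>L$. For the remaining pairs we use only $|\zeta_i|\le2L$, and obtain

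$$E\Big(\sum_iw_i\zeta_i\Big)^2\le4L^2D_n(L). \tag{12}$$

Since $Z$ is independent of the input,

$$E\Big(\sum_iw_iZ_i\Big)^2=\sum_{i,j}r(t_i-t_j)E\{w_iw_j\}\le r(0)D_n(L)+C^2\sup_{|\tau|>L}|r(\tau)|. \tag{13}$$

By (8) and (11)–(13),

$$\limsup_{n\to\infty}E\Big|\sum_iw_i(\xi_i+Z_i)\Big|\le C\Big(\frac{2c}{L}+\varepsilon_L+\sup_{|\tau|>L}|r(\tau)|^{1/2}\Big).$$

Letting $L\to\infty$ completes the proof. ■

*Theorem 1:* Consider the model of Section II, with (2) and (W1)–(W3). Let $K$ satisfy (4), and let (9) hold. If $m$ and $f$ are continuous at $u$ and $f(u)>0$, then

$$\hat\mu_n(u)\to k(\lambda)m(u)\quad\text{in probability as }n\to\infty.$$

*Proof:* Lemma 1 gives (7) and (8). By (3), whenever $\sum_iw_i\neq0$,

$$\hat\mu_n(u)-\mu(u)=\frac{\sum_iw_i(\mu(U_i)-\mu(u))+\sum_iw_i(\xi_i+Z_i)}{\sum_iw_i}.$$

Both sums in the numerator tend to zero in $L^1$, the first by (7) and the second by Lemma 2. The denominator is a sum of independent terms. Its mean tends to $f(u)>0$, and its variance is at most $\sum_iEw_i^2\le D_n(1)\to0$. It therefore tends to $f(u)$ in probability, and the theorem follows. ■

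## V. Convergence of semirecursive algorithms

The proof of Theorem 1 uses the weights only through (7) and (8), so it remains to check these for (6).

*Lemma 3:* Let $K$ satisfy (4), and let $m$ and $f$ be continuous at $u$. If

$$h_n\to0,\qquad \sum_i\frac{p_i^2}{h_i}\to0,\qquad \frac{\max_ip_i}{\Delta_n}\to0, \tag{14}$$

then the weights (6) satisfy (7) and (8).

*Proof:* The $p_i$ are positive and sum to one, and $\max_ip_i\to0$ because $\Delta_n\le\Delta_2$. Averaging with such coefficients preserves the limit of a convergent sequence. Hence (10) gives (7), with the same $C$. Now $Ew_i^2\le\kappa Cp_i^2/h_i$, and $E|w_iw_j|\le C^2p_ip_j$ for $i\ne j$. Counting as in Lemma 1,

$$D_n(L)\le\kappa C\sum_i\frac{p_i^2}{h_i}+2LC^2\,\frac{\max_ip_i}{\Delta_n}\to0.\qquad\blacksquare$$

In the next two theorems the model, the kernel and the point $u$ are as in Theorem 1, and $h_n\to0$.

*Theorem 2:* If $n^{-2}\sum_i1/h_i\to0$ and $n\Delta_n\to\infty$, then $\tilde\mu_n(u)\to k(\lambda)m(u)$ in probability.

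*Proof:* For $p_i=1/n$ these hypotheses are exactly (14). ■

*Theorem 3:* If $\sum_{i=1}^\infty h_i=\infty$ and $\Delta_n\sum_{i=1}^nh_i\to\infty$, then $\bar\mu_n(u)\to k(\lambda)m(u)$ in probability.

*Proof:* Here $\sum_ip_i^2/h_i=1/\sum_ih_i$ and $\max_ip_i\le(\sup_jh_j)/\sum_ih_i$, so (14) holds. ■

## VI. Sampling and convergence

The minimal spacing $\Delta_n$ served only to count close pairs. In Theorems 1 and 2, the condition $n\Delta_n\to\infty$ can therefore be replaced by

$$\frac1{n^2}\,\#\{(i,j):\ i,j\le n,\ |t_i-t_j|\le L\}\to0\quad\text{for every }L>0.$$

This admits schemes that [1] does not cover. An example is $t_1=0$, $t_{2j}=j$, $t_{2j+1}=j+2^{-j}$, for which $n\Delta_n\to0$.

## VII. Final remarks

The covariance formula, its asymptotic form and the double-sum estimate of [1, Lemmas 7–9] are not needed. Neither are the three variance expansions built on them. Their place is taken by (11) and (12). The exponential bound in (1) was used only to ensure $\int k^2<\infty$. Truncation does lose quantitative information, and we do not rederive the rates discussed in [1, Section VII] under additional smoothness assumptions.

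## Appendix

The following is Bochner's lemma, see Parzen [11]. We include its proof for completeness.

*Lemma 4:* Let $G$ be bounded and integrable, with $xG(x)\to0$ as $|x|\to\infty$. Let $g$ be integrable and continuous at $u$. Then, as $h\downarrow0$,

$$\frac1h\int G\Big(\frac{u-v}{h}\Big)g(v)\,dv\to g(u)\int G(x)\,dx .$$

*Proof:* Choose $a>0$ such that $g$ is bounded on $[u-a,u+a]$. This interval contributes $\int_{|x|\le a/h}G(x)g(u-hx)\,dx$, which tends to $g(u)\int G$ by dominated convergence. The rest is at most $a^{-1}\sup_{|x|>a/h}|xG(x)|\int|g|$ in absolute value, and this tends to zero. ■
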